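# ℓ-diversity clustering on the line by counting

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $C$ be a set of $n\ge 1$ points on the real line, each with one of the colors $1,\dots,m$, and let $\ell$ be an integer with $1\le \ell\le m$. An *ℓ-diversity clustering* partitions $C$ into clusters, each of which has at least $\ell$ points and no repeated color. Its *cost* is the largest distance between two points of the same cluster. The min-max ℓ-diversity clustering problem asks for such a clustering of minimum cost, if one exists.

Li, Yi and Zhang [4] gave a 2-approximation algorithm for the radius version in general metric spaces. Ghinita et al. [2] solved a related problem on the line by dynamic programming. Akagi and Nakano [1] showed that the problem above can be solved in $O(2^m(\frac nm+1)^m)$ time. Their proof uses three lemmas: an exchange argument on a minimal counterexample, a bound of $2\ell-1$ on cluster sizes, and a case analysis of solvable subproblems.

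We prove the same theorem from one counting lemma, which needs none of these three steps. The idea is to charge each step of the dynamic program, in place of the diameter of its cluster, the quantity

> (rightmost point used after the step) − (leftmost point unused before the step).

Each of the two terms is bounded directly by counting the points of each color. The charge also takes constant time to evaluate.

The grid of subproblems and the estimate of its size are taken from [1]. Treating one-dimensional clustering as a path problem is a known technique, used for uncolored points by Hansen and Mukherjee [3]. Our counting step is a form of the familiar fact that points can be assigned to intervals of equal length in sorted order.

Section 2 contains the lemma, the algorithm and its analysis. Section 3 concludes.

## 2 Our algorithm

We identify points with their coordinates, and allow several points to share a coordinate. Let $c^j_1\le\dots\le c^j_{n_j}$ be the points of color $j$, and put $c^j_0=-\infty$ and $c^j_{n_j+1}=+\infty$.

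Define a directed graph $G$ whose vertices are the integer vectors $x=(x_1,\dots,x_m)$ with $0\le x_j\le n_j$. We think of $x$ as having used the first $x_j$ points of each color $j$. The rightmost used point and the leftmost unused point are then

$$R(x)=\max_j c^j_{x_j},\qquad L(x)=\min_j c^j_{x_j+1}.$$

There is an arc $x\to y$ whenever $y-x$ is a 0–1 vector with at least $\ell$ ones. Its *weight* is $R(y)-L(x)$. Let $z=(n_1,\dots,n_m)$.

**Lemma.** For every real $D\ge0$, the set $C$ has an ℓ-diversity clustering of cost at most $D$ if and only if $G$ has a path from $0$ to $z$ whose arcs all have weight at most $D$.

**Proof.** (⇐) For each arc $x\to y$ of the path, form the cluster

$$\{\,c^j_{y_j} : y_j=x_j+1\,\}. \tag{1}$$

It has at least $\ell$ points and no repeated color. It lies in $[L(x),R(y)]$, so its diameter is at most $D$. Along the path, coordinate $j$ rises from $0$ to $n_j$ in unit steps, so every point belongs to exactly one cluster.

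(⇒) Number the clusters $K_1,\dots,K_k$ so that their leftmost points satisfy $a_1\le\dots\le a_k$. For $0\le t\le k$, let $x^t_j$ be the number of points of color $j$ in $K_1\cup\dots\cup K_t$. Each cluster has at least $\ell$ points and no repeated color, so $x^0,\dots,x^k$ is a path from $0$ to $z$. Consider its $t$-th arc $x\to y$ and any color $j$.

- The clusters $K_1,\dots,K_t$ contain $y_j$ points of color $j$, all at most $a_t+D$. Hence $c^j_{y_j}\le a_t+D$.
- The clusters $K_t,\dots,K_k$ contain $n_j-x_j$ points of color $j$, all at least $a_t$. Hence $c^j_{x_j+1}\ge a_t$.

If a count is zero, the corresponding inequality holds by our convention on $\pm\infty$. Thus $R(y)\le a_t+D$ and $L(x)\ge a_t$, so the arc has weight at most $D$. □

It therefore suffices to find a path from $0$ to $z$ whose largest weight is minimum. Every arc goes forward in lexicographic order, so the usual recurrence for acyclic graphs applies. In Algorithm 1, $cost(y)$ is the minimum, over paths from $0$ to $y$, of the largest weight on the path. A minimum over the empty set is $\infty$.

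**Algorithm 1** (ℓ-diversity clustering on the line)

1. Sort the points of each color. Compute $L(x)$ and $R(x)$ for every vertex $x$, and set $cost(0)=0$.
2. For each vertex $y\ne0$ in lexicographic order, set
$$cost(y)=\min_{x\to y}\ \max\{cost(x),\ R(y)-L(x)\},$$
and record a minimizing arc if this value is finite.
3. If $cost(z)=\infty$, report that no clustering exists. Otherwise follow the recorded arcs from $z$ back to $0$, and output the cluster (1) of each arc.

We now bound the running time, counting arithmetic operations, comparisons and array accesses at unit cost. If $m=1$, the only clustering consists of singletons and is output directly in $O(n)$ time. So let $m\ge2$, and put $N=(\frac nm+1)^m$. By the inequality of arithmetic and geometric means, $G$ has $\prod_j(n_j+1)\le N$ vertices.

At a vertex $y$, computing $L(y)$ and $R(y)$ takes $O(m)$ time. We list the arcs $x\to y$ by choosing, for $j=1,\dots,m$ in turn, either $x_j=y_j$ or, if $y_j>0$, $x_j=y_j-1$. This recursion makes fewer than $2^{m+1}$ calls. Each call updates the array address of $x$ and the number of decreased coordinates in constant time, and each arc is evaluated in constant time. All vertices together thus take $O(2^mN)$ time.

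Sorting takes $O(n\log n)$ time and Step 3 takes $O(mn)$ time. Both are $O(2^mN)$, since the binomial theorem gives $N\ge n+\binom m2(\frac nm)^2\ge n+\frac{n^2}{4}$. We have proved the following.

**Theorem.** For $n$ points on the line with $m$ colors and any $1\le\ell\le m$, one can find an ℓ-diversity clustering minimizing the maximum cluster diameter, or decide that no ℓ-diversity clustering exists, in $O(2^m(\frac nm+1)^m)$ time.

## 3 Conclusion

We reproved the theorem of [1] on min-max ℓ-diversity clustering on the line, with the same time bound. The proof orders the clusters by their leftmost points and keeps only their color counts. These counts already form a path in $G$ whose weights do not exceed the cost of the clustering. The min-sum variant, mentioned in the closing remark of [1], is not treated here.
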